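# Marginal Likelihood Costs the Gaussian Kernel One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness adaptive transfer learning runs kernel ridge regression (KRR) with a fixed bandwidth Gaussian kernel and leaves all adaptation to the ridge parameter. In Gaussian process terms this parameter is an inverse amplitude, which is routinely fitted by marginal likelihood. We determine the effect of that choice. On a Sobolev ball of order $\alpha>d/2$ in $d$ dimensions, the worst-case squared error has exact order $(\log n/n)^{2\alpha/(2\alpha+d+1)}$. Up to the logarithm, this is the minimax rate of dimension $d+1$. The loss occurs for every individual function of finite smoothness above $d/2$, we find the exact constant when the approximation error follows a power law, and no fixed hyperprior avoids the worst-case loss. Changing the kernel does not restore adaptivity: no fixed continuous kernel makes likelihood tuning rate optimal for all Sobolev orders, and no infinitely smooth kernel makes it optimal for even one. In two-phase transfer learning, the extra dimension can cancel the benefit of unlimited source data. A fractional likelihood removes the loss and attains the minimax rate without sample splitting or logarithmic factors.

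## 1 Introduction

KRR with a kernel of finite smoothness saturates: beyond a certain order, extra smoothness of the regression function no longer improves the rate. This is a particular obstacle in offset transfer learning, whose premise is that the difference between the target and source functions is much smoother than either of them. Lin and Reimherr (2024) therefore proposed Smoothness Adaptive Transfer Learning (SATL), which uses one Gaussian kernel of fixed bandwidth in both phases. An exponentially small ridge parameter then carries all the adaptation. They select it by training and validation, or by Lepski's method.

There is a third standard selector. KRR is the posterior mean under a Gaussian process prior, and Gaussian process users fit the amplitude of that prior by maximum marginal likelihood (ML). This needs no held-out data, which is attractive when target labels are scarce. There is also a reason to expect it to work. For priors of finite smoothness, ML tuning of the amplitude is rate optimal for all Sobolev orders below a ceiling, and the ceiling grows with the smoothness of the prior (Szabó et al., 2013). The Gaussian kernel is the infinitely smooth limit of the Matérn family. We therefore ask:

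> *Does marginal likelihood find the ridge parameter that makes a fixed Gaussian kernel smoothness adaptive? If not, does it do so for any fixed kernel?*

**Main contributions.** Both answers are negative.

For the Gaussian kernel, we show that ML tuning behaves as if the data had one more dimension. The upper and lower bounds match, including the logarithm, and the lower bound extends to every fixed hyperprior on the amplitude (Theorem 1). We also determine the exponent function by function, with an exact constant under a power law (Theorem 2).

The mechanism is as follows. With ridge $\lambda=u^{-u}$, KRR acts like least squares over polynomials of degree $u$, so it has about $u^d$ degrees of freedom. The amplitude needed to reach degree $u$ inflates the prior variances of all lower degrees. The likelihood charges about $u\log u$ for each of those coefficients, so its penalty is of order $u^{d+1}\log u$.

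We then prove an impossibility theorem for arbitrary continuous kernels, with no assumption on stationarity, eigenvalues or eigenfunctions (Theorem 3). Optimality at a single order forces the eigenvalues to decay at most polynomially, and this forces saturation.

Finally, we show that a fractional likelihood repairs the Gaussian kernel (Theorem 4), and we find the rate of two-phase transfer under both selectors (Theorem 5).

### 1.1 Related Literature

**Likelihood tuning of the amplitude**: Wahba (1985) showed that ML undersmooths splines when the truth is very smooth. Szabó et al. (2013) determined the range of optimality for polynomially decaying prior variances in the white noise model. Theorem 3 shows that this range is bounded for every kernel, and that it is empty at infinite smoothness. Rousseau and Szabó (2017) related the rate of ML empirical Bayes to the prior mass near the truth. That principle explains our exponent, although our proofs work with the likelihood directly. Liu and Li (2022) use ML to choose the ridge in plug-in Gaussian process regression. The penalty on diffuse priors is the paradox of Bartlett (1957), and the fractional likelihood is due to O'Hagan (1995).

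**Gaussian kernels**: With amplitude and bandwidth both fixed, the rate for Sobolev functions is logarithmic (van der Vaart and van Zanten, 2011). Learning a shrinking bandwidth gives minimax rates up to logarithms (van der Vaart and van Zanten, 2009), though the resulting credible sets can fail (Hadji and Szabó, 2021). ML estimation of the amplitude has been studied for noiseless data (Xu and Stein, 2017), and for noisy data drawn from the prior with parameters in a compact set (Qaqish et al., 2026). Karvonen and Oates (2026) describe the overconfidence and ill-conditioning of this kernel. Lin and Reimherr (2025) extend their fixed bandwidth approach to spectral algorithms, again tuned by validation. To our knowledge, none of these works gives the error of amplitude fitting for noisy observations of a Sobolev function.

Janz et al. (2026) found the orders of the effective dimension and of the log-determinant, maximized over designs. The gap between those two orders drives our result. We need them for random designs, at exponentially small ridges and with leading constants, and we prove that version in Lemma 3. The connection with polynomial regression is familiar from the large bandwidth limit (Barthelmé et al., 2023).

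## 2 Preliminaries

**Problem Formulation.** We observe $y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$, with $x_i$ drawn independently from $\mu$. Write $\|\cdot\|$ for the norm of $L_2(\mu)$, $\|\cdot\|_n$ for the empirical norm, and $B^\alpha(R)$ for the ball of radius $R>0$ in $H^\alpha(\mathcal X)$. The error of an estimator is $\mathcal E(\hat f)=\|\hat f-f\|^2$.

We say that the error on a class is $O_{\mathbb P}(r_n)$ if, for every $\delta>0$, there is $C$ with $\sup_f\mathbb P(\mathcal E>Cr_n)\le\delta$ for all large $n$. It has *exact order* $r_n$ if, in addition, for every $\delta>0$ there is $c>0$ with $\sup_f\mathbb P(\mathcal E\ge cr_n)\ge1-\delta$ for all large $n$. The minimax rate on $B^\alpha(R)$ is $n^{-2\alpha/(2\alpha+d)}$.

**Likelihood Tuning.** Let $K$ be a kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and let $\mathbf K=(K(x_i,x_j)/n)_{i,j}$. For $\lambda\in(0,\infty]$, the KRR estimator $\hat f_\lambda$ is the minimizer in
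$$Q(\lambda)=\min_{g\in\mathcal H_K}\big\{\|y-g\|_n^2+\lambda\|g\|_K^2\big\}=\tfrac1n\,y^\top(I+\mathbf K/\lambda)^{-1}y,$$
with $\hat f_\infty=0$. It is the posterior mean under the prior $\mathrm{GP}(0,\tau K)$, where $\lambda=\sigma^2/(n\tau)$ and $\sigma^2$ is the noise variance. The marginal likelihood is proportional to $\exp\{-nL(\lambda)/(2\sigma^2)\}$, where
$$L(\lambda)=Q(\lambda)+\frac{\sigma^2}{n}\Gamma(\lambda),\qquad\Gamma(\lambda)=\log\det(I+\mathbf K/\lambda).$$
We write $\hat f^{\rm ML}=\hat f_{\hat\lambda}$ for any measurable minimizer $\hat\lambda$ of $L$ over $(0,\infty]$. Except in Theorem 3, the kernel is $K(x,x')=\exp\{-|x-x'|^2/(2\gamma^2)\}$ with $\gamma>0$ fixed.

**Model Assumptions.** The following hold throughout.

**Assumption 1 (Design).** $\mathcal X\subset\mathbb R^d$ is the closure of a bounded Lipschitz domain, and $\mu$ has a density on $\mathcal X$ that lies between two positive constants.

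**Assumption 2 (Noise).** The $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the design, with $\sigma>0$ known.

## 3 Target-Only KRR with Likelihood Tuning

Define
$$r_n(\alpha)=\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha}{2\alpha+d+1}}.$$

**Theorem 1 (Worst-Case Rate).** *Let $\alpha>d/2$.*

1. *(**Empirical Bayes**) The error of $\hat f^{\rm ML}$ on $B^\alpha(R)$ has exact order $r_n(\alpha)$.*
2. *(**Hierarchical Bayes**) Give $\tau$ any proper prior that does not depend on $n$. There are $c>0$ and $f_n\in B^\alpha(R)$ such that, under $f_n$, the posterior mass of $\{g:\|g-f_n\|^2\le c\,r_n(\alpha)\}$ tends to zero in probability.*

The loss is not confined to a few unfavorable functions. Let $E_k(f)$ be the $L_2(\mu)$ distance from $f$ to the polynomials of total degree at most $k$. Measure the smoothness of $f$ by
$$\beta(f)=\sup\{\beta:E_k(f)=O(k^{-\beta})\}.$$
Every $f\in H^\alpha$ has $\beta(f)\ge\alpha$. Define the *effective degree* $u(\lambda)\ge1$ by $\lambda=u^{-u}$ when $\lambda\le1$, and put $u(\lambda)=1$ otherwise.

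**Theorem 2 (Individual Rates).**

1. *(**Exponent**) Let $f\in L_2(\mu)$ have $\beta=\beta(f)\in(d/2,\infty)$. If $\theta<\frac{2\beta}{2\beta+d+1}$, then $n^\theta\mathcal E(\hat f^{\rm ML})\to0$ in probability. If $\theta>\frac{2\beta}{2\beta+d+1}$, then $n^\theta\mathcal E(\hat f^{\rm ML})\to\infty$ in probability along a subsequence.*
2. *(**Constant**) Let $f$ be bounded, with $E_k(f)^2\sim Ak^{-2\beta}$ for some $A>0$ and $\beta>d/2$. Put*
$$k_*=\Big(\frac{2\beta(2\beta+d+1)\,d!\,A\,n}{\sigma^2\log n}\Big)^{\frac1{2\beta+d+1}}.$$
*Then $u(\hat\lambda)/k_*\to1$ and $\mathcal E(\hat f^{\rm ML})/(Ak_*^{-2\beta})\to1$ in probability. Moreover, the empirical Bayes $L_2$ credible ball around $\hat f^{\rm ML}$, at any fixed level, contains $f$ with probability tending to zero.*

For example, $f(x)=|x|$ with the uniform design on $[-1,1]$ has $\beta=3/2$. Its error is of order $(\log n/n)^{3/5}$, whereas the same kernel achieves $n^{-3/4}$ with a better ridge (Proposition 1).

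**Remark 1.** The bandwidth does not appear in $k_*$. Theorem 1(1) and Theorem 2 remain true if $\gamma$ is fitted jointly with $\lambda$ over a compact subset of $(0,\infty)$, and if $\sigma^2$ is replaced in $L$ by a uniformly consistent estimator. See the end of Appendix C.4.

One might hope that a kernel between the Matérn and Gaussian families avoids both saturation and the extra dimension. No kernel achieves full adaptivity in this way.

**Theorem 3 (No Fixed Kernel Is Adaptive).** *Let $K$ be any continuous positive semi-definite kernel on $\mathcal X$, with eigenvalues $s_1\ge s_2\ge\cdots$ in $L_2(\mu)$. Let $\mathcal A(K)$ be the set of $\alpha>0$ for which the error of $\hat f^{\rm ML}$ on $B^\alpha(R)$ is $O_{\mathbb P}(n^{-2\alpha/(2\alpha+d)})$.*

1. *If $\mathcal A(K)$ is nonempty, then $s_j\ge cj^{-b}$ for some $b,c>0$ and all $j$. In particular, $\mathcal A(K)$ is empty for every infinitely differentiable kernel on $\mathbb R^d$.*
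2. *The set $\mathcal A(K)$ is bounded.*

The remedy is to change the selector. Following O'Hagan (1995), divide the marginal likelihood by the prior mean of the square root of the likelihood. Taking the square root doubles the noise variance, so maximizing this ratio amounts to minimizing
$$2Q(\lambda)-Q(2\lambda)+\frac{2\sigma^2}{n}\{\Gamma(\lambda)-\Gamma(2\lambda)\}.\tag{1}$$
Let $\hat f^{\rm FL}$ be the KRR estimator at a minimizer of (1) over $\lambda\in[\exp(-n^{1/(2d)}),\infty]$.

**Theorem 4 (Adaptive Rate).** *For every $\alpha>d/2$, the error of $\hat f^{\rm FL}$ on $B^\alpha(R)$ is $O_{\mathbb P}(n^{-2\alpha/(2\alpha+d)})$.*

**Remark 2.** Lin and Reimherr (2024) prescribe $\log(1/\lambda)\asymp n^{2/(2\alpha+d)}$, based on eigenvalues of size $e^{-cj^2}$. Under Assumption 1 the eigenvalues are of size $\exp\{-\Theta(j^{1/d}\log j)\}$ (Lemma 3), and the ridge that balances bias and variance has $\log(1/\lambda)\asymp n^{1/(2\alpha+d)}\log n$. We therefore do not use their upper bounds.

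## 4 Transfer Learning with Likelihood Tuning

We now observe independent source and target samples of sizes $n_S\ge n_T$, with common design distribution $\mu$ and regression functions $f_S$ and $f_T$. The procedure is SATL with its selector replaced by ML or FL.

**Algorithm 1 (Two-phase KRR with likelihood tuning).**

1. Fit $\hat f_S$ to the source sample with the Gaussian kernel and the chosen selector.
2. Fit $\hat f_\delta$ in the same way to the pairs $(x_{T,i},\,y_{T,i}-\hat f_S(x_{T,i}))$.
3. Return $\hat f_T=\hat f_S+\hat f_\delta$.

### 4.1 Theoretical Analysis

Fix $R,h>0$ and $m\ge m_0>d/2$. The class of Lin and Reimherr is
$$\Theta=\{(f_S,f_T):f_S\in B^{m_0}(R),\ f_T-f_S\in B^m(h)\}.$$

**Theorem 5 (Transfer Rates).** *Let $n_S\ge n_T\to\infty$, and consider the error $\|\hat f_T-f_T\|^2$ on $\Theta$.*

1. *(**Marginal likelihood**) With ML, it has exact order $r_{n_S}(m_0)+r_{n_T}(m)$.*
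2. *(**Fractional likelihood**) With FL, it is $O_{\mathbb P}\big(n_S^{-2m_0/(2m_0+d)}+n_T^{-2m/(2m+d)}\big)$.*

The second rate matches the minimax lower bound of Lin and Reimherr (2024, Theorem 3) for fixed $R$ and $h$, without the logarithms in their upper bound.

The first rate should be compared with $n_T^{-2m_0/(2m_0+d)}$, which $\hat f^{\rm FL}$ attains on $\Theta$ without any source data. If
$$m\le(1+1/d)\,m_0,$$
then ML-tuned transfer has a worst-case error of strictly larger order than this baseline, however large $n_S$ is. In one dimension, the offset must be more than twice as smooth as the source before ML-tuned transfer can match it.

## 5 Discussion

Infinite smoothness frees the Gaussian kernel from saturation, but it also makes the log-determinant much larger than the effective dimension. Marginal likelihood penalizes the former, while prediction error depends on the latter. By Theorem 3, no fixed kernel avoids both saturation and this mismatch. One must either let the shape of the kernel vary with the data or change the criterion.

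Our results are asymptotic and assume exact arithmetic, and we report no experiments. The selected ridges eventually fall below machine precision. It remains open how large the loss is for other smooth kernels. For spectral densities of order $\exp(-|\omega|^\vartheta)$ with $0<\vartheta\le1$, the log-determinants of Janz et al. (2026) suggest that $d$ is replaced by $d+\vartheta$. We have not proved this.

# Appendix

## A Notation

Constants $c,C>0$ do not depend on $n$ or on polynomial degrees, and may change between lines. "W.h.p." means with probability tending to one.

For real $k\ge0$, $\mathcal P_k$ is the space of polynomials of total degree at most $k$, and $D_k=\dim\mathcal P_k\sim k^d/d!$. We write $p_k$ for the $L_2(\mu)$ projection of $f$ onto $\mathcal P_k$, and $\Pi_k$ for the projection of $\mathbb R^n$ onto the evaluation vectors of $\mathcal P_k$. The sum of the absolute monomial coefficients of a polynomial $p$ is $|p|_1$.

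The eigenvalues of $\mathbf K$ are $\hat s_1\ge\dots\ge\hat s_n$, and $\mathcal N(\lambda)=\sum_j\hat s_j/(\hat s_j+\lambda)$. Finally,
$$\ell_n=\lceil\log^2n\rceil,\qquad\bar k_n=n^{1/(2d)}/\log n,\qquad\hat u=\max\{u(\hat\lambda),\ell_n\},$$
$$\psi(u)=\frac{u^{d+1}\log u}{(d+1)!}\ \text{ for ML},\qquad\psi(u)=2\log2\cdot\frac{u^d}{d!}\ \text{ for FL}.$$

## B Polynomials and the Gaussian RKHS

### B.1 Polynomial Estimates

**Lemma 1.** *Let $k\ge1$ and $p\in\mathcal P_k$.*

*(a) $E_k(f)\le Ck^{-\alpha}\|f\|_{H^\alpha}$.*

*(b) $\|p\|_\infty\le Ck^d\|p\|$ and $|p|_1\le C^k\|p\|$.*

*(c) W.h.p., $\|p\|^2\le2\|p\|_n^2$ for all $p\in\mathcal P_{\bar k_n}$.*

*(d) There is $c_0>0$ such that, w.h.p., $|p|_1\le C^k\|p\|_n$ for all $k\le c_0n^{1/d}$ and all $p\in\mathcal P_k$.*

*(e) For fixed $\eta>0$, w.h.p., $\|\Pi_k\epsilon\|_n^2\le(1+\eta)\sigma^2D_k/n$ for all $k\ge\ell_n$.*

*Proof.* Part (a) is the Jackson inequality on a cube (Canuto and Quarteroni, 1982), applied to a Sobolev extension of $f$.

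The first inequality in (b) is the Nikolskii inequality for Lipschitz domains (see Cohen and Dolbeault, 2020). Fix a cube $U\subset\mathcal X$. Expansion in tensor Chebyshev polynomials gives $|p|_1\le C^k\sup_U|p|$, and hence the second inequality.

By Cohen et al. (2013, Theorem 1), if $\|p\|_\infty^2\le M\|p\|^2$ on a space of dimension $D$, then $\|p\|^2\le2\|p\|_n^2$ on that space with probability at least $1-2De^{-cn/M}$. Taking $M=C\bar k_n^{2d}$ proves (c).

For (d), the Remez inequality of Brudnyi and Ganzburg (1973) states that $\sup_U|p|\le(4d|U|/|V|)^k\sup_V|p|$ for measurable $V\subset U$. Thus $\{|p|\ge(16d)^{-k}\sup_U|p|\}$ covers at least half of $U$, and has $\mu$-measure at least a constant $c_1>0$. The sets $\{|p|\ge t\}$ with $p\in\mathcal P_{c_0n^{1/d}}$ have VC dimension at most $Cc_0^dn$. Their empirical and true measures therefore differ by at most $Cc_0^{d/2}+o_{\mathbb P}(1)$, uniformly. For small $c_0$ this is below $c_1/2$ w.h.p., which gives $\sup_U|p|\le C^k\|p\|_n$.

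Given the design, $n\|\Pi_k\epsilon\|_n^2/\sigma^2$ is chi-squared with at most $D_k$ degrees of freedom. So (e) fails with probability at most $\sum_{k\ge\ell_n}e^{-cD_k}\to0$, the sum being over integers. ∎

**Lemma 2.** *Fix $\alpha,R>0$. For each integer $q\ge1$ there are $q^d$ functions $\phi_i$ with disjoint supports such that*
$$\|\phi_i\|_\infty\le q^{-\alpha},\qquad\|\phi_i\|^2\asymp q^{-2\alpha-d},\qquad f_\omega:=\sum_i\omega_i\phi_i\in B^\alpha(R)\ \text{ for all signs }\omega.$$
*For uniform random signs, any probability measure $\nu$, and any orthogonal projection $P$ of rank at most $J$ in $L_2(\nu)$,*
$$\mathbb E_\omega\|Pf_\omega\|_\nu^2\le J\max_i\|\phi_i\|_\nu^2.\tag{2}$$
*In particular, for each $k\ge1$ there is $f\in B^\alpha(R)$ with $\|f\|_\infty\le k^{-\alpha}$ and $E_k(f)\ge ck^{-\alpha}$.*

*Proof.* Split $U$ into $q^d$ cubes and place in each a rescaled copy of one smooth bump, of height $cq^{-\alpha}$. Then $\|f_\omega\|_{H^j}\le Cc\,q^{j-\alpha}$ for each fixed integer $j\ge0$, and interpolation bounds the $H^\alpha$ norm. The left side of (2) equals $\sum_i\|P\phi_i\|_\nu^2$, and the $\phi_i$ are orthogonal, so (2) follows from Bessel's inequality. For the last claim, take $J=D_k$ and $q=\lceil Ck\rceil$ with $C$ large. ∎

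### B.2 The Gaussian Kernel

Let $\mathcal T_kg$ be the Taylor polynomial of $g$ of degree $k$ at the origin. We will use the following elementary bounds. For fixed $C\ge1$ and $\eta>0$, and all large $u$,
$$C^kk^{-k}u^u\le e^{-2k}\ \text{ if }k\ge(1+\eta)u,\qquad C^kk^ku^{-u}\le e^{-2u}\ \text{ if }1\le k\le\frac u{1+\eta}.\tag{3}$$
Indeed, the left sides are at most $(Ck^{-\eta/(1+\eta)})^k$ and $(Cu^{-\eta/(1+\eta)})^u$, respectively.

**Lemma 3.** *Let $k\ge1$ be an integer.*

*(a) $\|g-\mathcal T_{k-1}g\|_\infty^2\le C^kk^{-k}\|g\|_K^2$ for all $g\in\mathcal H_K$.*

*(b) For large $k$ and $p\in\mathcal P_k$, there is $g\in\mathcal H_K$ with $\|g-p\|_\infty\le e^{-k}\|p\|$ and $\|g\|_K^2\le C^kk^k\|p\|^2$.*

*(c) If $D_{k-1}<j\le D_k$, then $\hat s_j\le C^kk^{-k}$. On the event of Lemma 1(d), also $\hat s_j\ge C^{-k}k^{-k}$ when $k\le c_0n^{1/d}$.*

*(d) On that event, as $u=u(\lambda)\to\infty$, uniformly over $u\le c_0n^{1/d}$,*
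$$\mathcal N(\lambda)\sim\frac{u^d}{d!},\qquad\Gamma(\lambda)\sim\frac{u^{d+1}\log u}{(d+1)!},\qquad\Gamma(\lambda)-\Gamma(2\lambda)\sim\log2\cdot\frac{u^d}{d!}.$$

*Proof.* (a) Extend $g$ to $\mathbb R^d$ with the same norm. For a unit vector $v$, the reproducing property gives $|\partial_v^kg(x)|^2\le\gamma^{-2k}(2k-1)!!\,\|g\|_K^2$. Now apply Taylor's theorem and $(2k-1)!!\le2^kk!$.

(b) Let $W(x)=e^{-|x|^2/(2\gamma^2)}$. The functions $W(x)x^\iota/(\gamma^{|\iota|}\sqrt{\iota!})$, over multi-indices $\iota$, form an orthonormal basis of $\mathcal H_K$ (Steinwart et al., 2006). Hence
$$\|Wp\|_K^2\le C^jj!\,|p|_1^2\qquad(p\in\mathcal P_j).\tag{4}$$
Put $r=\lceil3k/\log k\rceil$, $t_r(x)=\sum_{i\le r}(|x|^2/2\gamma^2)^i/i!$ and $g=Wt_rp$. Then $\|1-Wt_r\|_\infty\le C^r/r!\le e^{-2k}$ for large $k$. Also $|t_r|_1\le C$ and $(k+2r)!\le C^kk^k$. Both claims follow from (4) and Lemma 1(b).

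(c) The nonzero $\hat s_j$ are the nonzero eigenvalues of the quadratic form $\|g\|_n^2$ on $\mathcal H_K$, so the min-max principle applies. For the upper bound, use (a) on the null space of $\mathcal T_{k-1}$, which has codimension at most $D_{k-1}$. For the lower bound, use the space $W\mathcal P_k$, on which $\|g\|_K^2\le C^kk^k\|g\|_n^2$ by (4) and Lemma 1(d).

(d) By (c) and (3), for each fixed $\eta>0$,
$$(1-o(1))D_{u/(1+\eta)}\le\mathcal N(\lambda)\le D_{(1+\eta)u}+o(1).$$
This gives the first formula. The third follows from $\Gamma(\lambda)-\Gamma(2\lambda)=\int_\lambda^{2\lambda}\mathcal N(t)\,dt/t$ and $u(2\lambda)\sim u(\lambda)$.

For the second, let $D_{k-1}<j\le D_k$ with $k\le2u$. Part (c), together with $0\le k\log(u/k)\le u$ for $k\le u$, gives
$$\log(1+\hat s_j/\lambda)=(u-k)_+\log u+O(u).$$
The same holds for $j=1$, $k=0$, since $\hat s_2\le\hat s_1\le1$. The terms with $k>2u$ sum to $o(1)$ by (3). Finally, with $D_{-1}=0$, we have $\sum_{k\le u}(D_k-D_{k-1})(u-k)\sim u^{d+1}/(d+1)!$, and the error terms total $O(u^{d+1})$. ∎

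**Lemma 4.** *Fix $\eta\in(0,1]$ and suppose $\|f\|\le C$. The following hold w.h.p.*

*(a) For all $u\ge\ell_n$ and $\lambda\ge u^{-u}$, there is $p\in\mathcal P_{(1+\eta)u}$ with*
$$\|\hat f_\lambda-p\|_\infty\le n^{-2},\qquad\|y-p\|_n^2\le\|y-\hat f_\lambda\|_n^2+1/n.$$

*(b) If $k\ge\ell_n$ is a deterministic integer and $u(\lambda)=(1+\eta)k$, then $Q(\lambda)\le\|y-p_k\|_n^2+1/n$.*

*Proof.* By Markov's inequality, $\|y\|_n$ and $\|y-p_k\|_n$ are at most $\log n$ w.h.p. For (a), note that $\|y-\hat f_\lambda\|_n^2+\lambda\|\hat f_\lambda\|_K^2\le\|y\|_n^2$. Apply Lemma 3(a) with $k=\lceil(1+\eta)u\rceil$, and then (3). For (b), insert the function given by Lemma 3(b) for $p_k$ into the definition of $Q$, and use (3). In both cases the errors are negligible because $e^{-\ell_n}$ is smaller than every power of $1/n$. ∎

## C Target-Only KRR Results

The proofs use Propositions 1 and 2, which are stated and proved in Appendix C.4.

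### C.1 Proof of the Worst-Case Rates (Theorems 1 and 4)

For FL, take $k=\lceil n^{1/(2\alpha+d)}\rceil$. For ML, take $k=\lceil(n/\log n)^{1/(2\alpha+d+1)}\rceil$. In both cases $k^{-2\alpha}\asymp\psi(k)/n$, and $k=o(\bar k_n)$ because $\alpha>d/2$. Lemma 1(a) and Proposition 1 give Theorem 4 and the upper bound of Theorem 1.

**Lower bound for ML.** Fix $\delta>0$. By Proposition 1 there is $M$ such that, for every $f\in B^\alpha(R)$, the estimator lies within $n^{-2}$ of $\mathcal P_{Mk}$ with probability at least $1-\delta$. Lemma 2 provides $f\in B^\alpha(R)$ with $E_{Mk}(f)\ge c(Mk)^{-\alpha}$. Since $k^{-2\alpha}\asymp r_n(\alpha)$, part 1 follows.

**Hierarchical Bayes.** Suppose $\|f\|_\infty\le k^{-\alpha}$. By Lemmas 4(a) and 1(e), w.h.p., for every $\lambda$ with $u=u(\lambda)\ge k$,
$$Q(\lambda)\ge\|y\|_n^2-\|\Pi_{2u}y\|_n^2-\frac1n\ge\|y\|_n^2-2k^{-2\alpha}-\frac{C\min(u^d,n)}n.$$
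Lemma 3(d) and monotonicity give $\Gamma(\lambda)\ge c\,\psi(\min(u,c_0n^{1/d}))$. Hence there is an integer $M$, independent of $f$, such that w.h.p.
$$L(\lambda)\ge\|y\|_n^2+\psi(k)/n\qquad\text{whenever }u(\lambda)\ge Mk.$$
Choose $\tau_0$ so that $[0,\tau_0]$ has prior mass at least $1/2$. For $\tau\le\tau_0$ and large $n$ we have $u(\lambda)\le\ell_n$, so $L(\lambda)\le\|y\|_n^2+C\psi(\ell_n)/n$. The posterior mass of $\{u(\lambda)\ge Mk\}$ is therefore at most $2e^{-c\psi(k)}$.

Given $\lambda$ with $u(\lambda)<Mk$, a posterior draw is $\hat f_\lambda+Z$, where $Z$ is a centered Gaussian process with covariance dominated by $\tau K$. The variance of a bounded linear functional of $Z$ is at most $\tau$ times its squared norm on $\mathcal H_K$. So Lemma 3(a) and (3) give
$$\sup_{x\in\mathcal X}\mathbb E_Z(Z-\mathcal T_{2Mk}Z)(x)^2\le n^{-4}.\tag{5}$$
With Lemma 4(a), this shows that the posterior concentrates within $1/n$ of $\mathcal P_{2Mk}$. Take $f_n$ from Lemma 2 with degree $2Mk$. ∎

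### C.2 Proof of the Individual Rates (Theorem 2)

**Part 1.** Let $d/2<\beta'<\beta<\beta''$. Proposition 1 with $k=\lceil(n/\log n)^{1/(2\beta'+d+1)}\rceil$ gives $\mathcal E=O_{\mathbb P}(r_n(\beta'))$. It also gives, w.h.p.,
$$\|\hat f^{\rm ML}-f\|\ge E_{j_n}(f)-n^{-2},\qquad j_n=\lfloor n^{1/(2\beta'+d+1)}\rfloor,$$
because $k=o(j_n)$. The sequence $j_n$ takes every positive integer value, and $E_j(f)\ge j^{-\beta''}$ for infinitely many $j$. Taking $\beta'$ and $\beta''$ close to $\beta$ proves both claims.

**Part 2.** Put $\rho=Ak_*^{-2\beta}$. For fixed $t>0$, the definition of $k_*$ gives
$$\frac{\sigma^2\psi(tk_*)}n\sim\frac{2\beta}{d+1}t^{d+1}\rho,\qquad\frac{k_*^d}n=o(\rho).$$

*Step 1: least squares at a fixed degree.* Let $k=\lfloor tk_*\rfloor$. We claim that
$$\|y-p_k\|_n^2=\|\epsilon\|_n^2+\rho\,\{t^{-2\beta}+o_{\mathbb P}(1)\},\qquad\|\Pi_k(y-p_k)\|_n^2=o_{\mathbb P}(\rho).\tag{6}$$
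Write $g=f-p_k$. Applying Lemma 1(b) to the dyadic increments of $p_k$ gives
$$\|g\|_\infty\le C+C\sum_{2^i\le k}2^{i(d-\beta)}\le Ck^{d/2}.$$
Hence $\operatorname{Var}\|g\|_n^2\le Ck^d\rho/n=o(\rho^2)$. Also $\langle\epsilon,g\rangle_n=O_{\mathbb P}(\sqrt{\rho/n})=o_{\mathbb P}(\rho)$. This proves the first claim.

For the second, let $(e_l)$ be an $L_2(\mu)$-orthonormal basis of $\mathcal P_k$. Lemma 1(c) gives $\|\Pi_kg\|_n^2\le2\sum_l\langle g,e_l\rangle_n^2$. Since $g\perp\mathcal P_k$ and $\sum_le_l^2\le Ck^{2d}$, this sum has expectation at most $Ck^{2d}\rho/n=o(\rho)$. Lemma 1(e) handles $\Pi_k\epsilon$.

By (6) and Pythagoras' theorem, $\min_{p\in\mathcal P_k}\|y-p\|_n^2$ has the same expansion as $\|y-p_k\|_n^2$.

*Step 2: the selected degree.* The function $G(t)=t^{-2\beta}+\frac{2\beta}{d+1}t^{d+1}$ has its unique minimum at $t=1$. Lemmas 4(b) and 3(d), with $\eta$ arbitrarily small, give
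$$L(\hat\lambda)\le\|\epsilon\|_n^2+\rho\,\{G(1)+o_{\mathbb P}(1)\}.\tag{7}$$
For fixed $0\le s<t$, on the event $s\le\hat u/k_*\le t$, Lemmas 4(a) and 3(d) and Step 1 give
$$L(\hat\lambda)\ge\|\epsilon\|_n^2+\rho\,\Big\{((1+\eta)t)^{-2\beta}+\frac{2\beta}{d+1}s^{d+1}-o_{\mathbb P}(1)\Big\}.$$
Every compact subset of $[0,\infty)\setminus\{1\}$ is covered by finitely many intervals $[s,t]$ on which, for small $\eta$, this contradicts (7) w.h.p. Since $\hat u=O_{\mathbb P}(k_*)$ by Proposition 1, we conclude that $\hat u/k_*\to1$ in probability.

*Step 3: the error.* Subtracting the penalty from (7) now gives $Q(\hat\lambda)\le\|\epsilon\|_n^2+\rho\{1+o_{\mathbb P}(1)\}$. Let $k=\lfloor(1+2\eta)k_*\rfloor$. W.h.p., the polynomial $\hat p$ that Lemma 4(a) associates with $\hat f^{\rm ML}$ belongs to $\mathcal P_k$. By Pythagoras' theorem and Step 1,
$$\|\hat p-\Pi_ky\|_n^2=\|y-\hat p\|_n^2-\|y-\Pi_ky\|_n^2\le\rho\,\{1-(1+2\eta)^{-2\beta}+o_{\mathbb P}(1)\}.$$
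With (6) and Lemma 1(c), this gives $\|\hat p-p_k\|^2\le\rho\{C\eta+o_{\mathbb P}(1)\}$. Since $\|\hat p-f\|^2=E_k(f)^2+\|\hat p-p_k\|^2$ and $\eta$ is arbitrary, $\mathcal E/\rho\to1$.

*Step 4: coverage.* The centered posterior process $Z$ at $\hat\lambda$ satisfies $\mathbb E_Z\|Z\|_n^2=\sigma^2\mathcal N(\hat\lambda)/n$. As in (5), it differs negligibly from a polynomial of degree at most $2\hat u$. Lemmas 1(c) and 3(d) give $\mathbb E_Z\|Z\|^2=O_{\mathbb P}(k_*^d/n)=o_{\mathbb P}(\rho)$. By Markov's inequality, the squared credible radius is $o_{\mathbb P}(\rho)$, while the squared distance from the center to $f$ is $\rho\{1+o_{\mathbb P}(1)\}$. ∎

### C.3 Proof for General Kernels (Theorem 3)

After rescaling $K$, the responses and $R$, we may assume $K(x,x)\le1$ and $\sigma=1$. Let $a_i$ and $z_i$ be the coordinates of $(f(x_l))_l$ and $\epsilon$ in an orthonormal eigenbasis of $\mathbf K$. Given the design, the $z_i$ are independent standard normal variables, and $\sum_ia_i^2=n\|f\|_n^2$. There are orthonormal $g_i\in\mathcal H_K$, depending only on the design, such that
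$$\hat f_\lambda=\frac1{\sqrt n}\sum_{i:\hat s_i>0}\frac{\sqrt{\hat s_i}}{\hat s_i+\lambda}(a_i+z_i)\,g_i.\tag{8}$$

**Part 1.** Let $\alpha\in\mathcal A(K)$. We show that accuracy forces $\hat\lambda$ below a multiple of the $J$th eigenvalue, while the likelihood keeps it above a multiple of the $(J/2)$th.

For $J$ a large power of two, set
$$q=\lceil(B_1J)^{1/d}\rceil,\qquad a=q^{-\alpha},\qquad n=n_J=\lceil B_2J^{1+2\alpha/d}\rceil.$$
The constants $B_1$ and $B_2$ will be chosen large, in this order. Let $f=f_\omega$ be the function of Lemma 2, with independent random signs. Then $\|f\|_\infty\le a$ and $na^2\asymp J$.

Let $\nu$ be either $\mu$ or the empirical measure $\mu'$ of an independent design of size $n$. Write $s_j(\nu)$ for the eigenvalues of the integral operator of $K$ on $L_2(\nu)$, and $P$ for the projection onto its first $J-1$ eigenfunctions.

*Step 1: accuracy bounds $\hat\lambda$ from above.* Since $n/q^d$ grows like a power of $J$, Chernoff's bound gives $\frac12\|\phi_i\|^2\le\|\phi_i\|_\nu^2\le2\|\phi_i\|^2$ for all $i$, w.h.p. By (2) and Markov's inequality, we can choose $B_1$ so that $\|(I-P)f\|_\nu\ge c_2a$ with probability at least $0.99-o(1)$, where $c_2>0$ is constant.

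Markov's inequality also gives $\|\hat f^{\rm ML}-f\|_\nu\le10\|\hat f^{\rm ML}-f\|$ with probability at least $0.99$. Because $\alpha\in\mathcal A(K)$, we can choose $B_2$ so that the right side is at most $c_2a/2$ with probability at least $0.99$. On these events, $v=(I-P)f/\|(I-P)f\|_\nu$ satisfies
$$\langle v,\hat f^{\rm ML}\rangle_\nu\ge c_2a/2.$$

The functional $g\mapsto\langle v,g\rangle_\nu$ has squared norm at most $s_J(\nu)$ on $\mathcal H_K$, since $Pv=0$. Thus the numbers $v_i=\langle v,g_i\rangle_\nu$ satisfy $\sum_iv_i^2\le s_J(\nu)$. They do not depend on the noise, so Kolmogorov's inequality gives $\max_j|\sum_{i\le j}v_iz_i|\le10\sqrt{s_J(\nu)}$ with probability at least $0.99$.

For every $\lambda$, the sequence $\sqrt{\hat s_i}/(\hat s_i+\lambda)$ is unimodal and at most $1/(2\sqrt\lambda)$. Apply Cauchy–Schwarz to the signal in (8), and summation by parts to the noise. This gives
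$$\frac{c_2a}2\le\sqrt{\frac{s_J(\nu)}{\hat\lambda}}\,\Big(\frac a2+\frac{10}{\sqrt n}\Big).$$
Since $na^2\to\infty$, we obtain $0<\hat\lambda\le Cs_J(\nu)$.

*Step 2: the likelihood bounds $\hat\lambda$ from below.* We have $n\|f\|_n^2+\log^3n\le CJ$, so Proposition 2 gives $\hat\lambda\ge c\,\hat s_{J/2}$ w.h.p. Consequently there is $c_3>0$ such that, for all large $J$ and for each choice of $\nu$,
$$\mathbb P\big(s_J(\nu)>0\ \text{ and }\ s_J(\nu)\ge c_3\hat s_{J/2}\big)\ge0.9.\tag{9}$$

*Step 3: iteration.* Let $\mathsf m(j,n)$ be the smallest median of the $j$th eigenvalue of the unnormalized matrix $n\mathbf K$. By interlacing, it is nondecreasing in $n$.

Take $\nu=\mu'$. The events $\{ns_J(\mu')\le\mathsf m(J,n)\}$ and $\{n\hat s_{J/2}\ge\mathsf m(J/2,n)\}$ are independent. Their intersection has probability at least $1/4$, so it meets the event in (9). Hence $\mathsf m(J,n_J)>0$ and
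$$\mathsf m(J,n_J)\ge c_3\,\mathsf m(J/2,n_J)\ge c_3\,\mathsf m(J/2,n_{J/2}).$$
Iterating gives $\mathsf m(J,n_J)\ge cJ^{-b_0}$ for some $b_0$.

Now take $\nu=\mu$ in (9). It yields $s_J\ge c_3\,\mathsf m(J/2,n_J)/n_J\ge cJ^{-b}$ for some $b$. Monotonicity extends this bound to all indices. The eigenvalues of an infinitely differentiable kernel on a bounded set decay faster than every power, which gives the last assertion of part 1.

**Part 2.** By part 1 we may assume $s_j\ge cj^{-b}$ with $b\ge1$. We adapt the usual saturation argument (see Li et al., 2023) to the random $\hat\lambda$.

Let $\zeta=1/(50b)$, and let $f$ be the constant function $a=n^{-1/2+2\zeta}$. It belongs to any given Sobolev ball for large $n$. Let $T$ and $T_n$ be the population and empirical covariance operators on $\mathcal H_K$, and put $\xi=\frac1n\sum_i\epsilon_iK(x_i,\cdot)$. Second moment bounds give $\|T_n-T\|_{op}=O_{\mathbb P}(n^{-1/2})$ and $\|\xi\|_K=O_{\mathbb P}(n^{-1/2})$.

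For $j=\lceil n^{4\zeta}\rceil$, Weyl's inequality gives $\hat s_j\ge cn^{-0.08}$ w.h.p. Proposition 2 then gives $\hat\lambda\ge n^{-0.1}$ w.h.p. Define
$$\tilde f_\lambda=(T+\lambda)^{-1}\Big(a\int K(x,\cdot)\,d\mu(x)+\xi\Big).$$
By the resolvent identity, uniformly over $\lambda\ge n^{-0.1}$,
$$\|\hat f_\lambda-\tilde f_\lambda\|_K=O_{\mathbb P}(n^{0.2}\,a\,n^{-1/2})=o_{\mathbb P}(n^{-1/2}).$$
It therefore suffices to bound the error of $\tilde f_\lambda$ from below, uniformly in $\lambda$.

If $\lambda\ge n^{-\zeta}$, then w.h.p.
$$\|\tilde f_\lambda-f\|\ge\frac{a\lambda}{1+\lambda}-\lambda^{-1/2}\|\xi\|_K\ge\tfrac13n^{-1/2+\zeta}.$$

For $\lambda<n^{-\zeta}$, choose $J\asymp n^{\zeta/b}$ with $s_J\ge n^{-\zeta}$. Let $e_j$ be the eigenfunctions of $K$ in $L_2(\mu)$, and put $f_j=\langle f,e_j\rangle$ and $\xi_j=\langle\epsilon,e_j\rangle_n$. Then
$$\|\tilde f_\lambda-f\|^2\ge\sum_{j\le J}\Big(\frac{s_j}{s_j+\lambda}\Big)^2\Big(\xi_j-\frac{\lambda f_j}{s_j}\Big)^2\ge\frac14\min_{t\in\mathbb R}\sum_{j\le J}\Big(\xi_j-\frac{tf_j}{s_j}\Big)^2.$$
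Given the design, $(\xi_j)_{j\le J}$ is centered Gaussian with covariance $\Sigma/n$, where $\|\Sigma-I\|_{op}\le\|T_n-T\|_{op}/s_J=o_{\mathbb P}(1)$. Its squared distance from a fixed line is thus at least $J/(2n)$ w.h.p.

Together, the two cases give $\mathcal E(\hat f^{\rm ML})\ge cn^{-1+\zeta/b}$ w.h.p. Every $\alpha\in\mathcal A(K)$ must then satisfy $2\alpha/(2\alpha+d)\le1-\zeta/b$. ∎

### C.4 Propositions

**Proposition 1.** *Use the Gaussian kernel with ML or FL, and the corresponding $\psi$. Let $k=k_n$ be integers with $\ell_n\le k=o(\bar k_n)$, and fix $C_1$. Uniformly over $f$ with $\|f\|\le C_1$ and $E_k(f)^2\le C_1\psi(k)/n$,*
$$\hat u=O_{\mathbb P}(k),\qquad\mathcal E(\hat f_{\hat\lambda})=O_{\mathbb P}(\psi(k)/n).$$
*Moreover, w.h.p., $\hat f_{\hat\lambda}$ is within $n^{-2}$ of $\mathcal P_{2\hat u}$ in the supremum norm.*

*Proof.* Both criteria have the form $F(\lambda)+\sigma^2\mathrm{pen}(\lambda)/n$, where
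$$\|y-\hat f_\lambda\|_n^2\le F(\lambda)\le Q(\lambda).\tag{10}$$
For ML, $F=Q$. For FL, $F=2Q(\lambda)-Q(2\lambda)$ weights the eigendirection of $\mathbf K$ with eigenvalue $s$ by $\lambda^2/\{(s+\lambda)(s/2+\lambda)\}$. This lies between $\lambda^2/(s+\lambda)^2$ and $\lambda/(s+\lambda)$, which proves (10).

Next, $\hat u\le c_0n^{1/d}$ w.h.p. For FL this follows from the restriction on $\lambda$. For ML, comparison with $\lambda=\infty$ gives $\sigma^2\Gamma(\hat\lambda)\le n\|y\|_n^2=O_{\mathbb P}(n)$, whereas $\Gamma$ is monotone and $\psi(c_0n^{1/d})/n\to\infty$. In this range, Lemma 3(d) gives $\mathrm{pen}(\lambda)\sim\psi(u(\lambda))$.

Fix $\eta\in(0,1/2)$ with $(1+\eta)^{d+1}/(1-2\eta)<2\log2$. Let $\hat p\in\mathcal P_{(1+\eta)\hat u}$ be given by Lemma 4(a), which also proves the last assertion. Put $\Delta=\hat p-p_k\in\mathcal P_j$, where $j=(1+\eta)\max(\hat u,k)$. Young's inequality and Lemma 1(e) give
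$$\begin{aligned}\|y-\hat p\|_n^2-\|y-p_k\|_n^2&=\|\Delta\|_n^2-2\langle f-p_k,\Delta\rangle_n-2\langle\epsilon,\Delta\rangle_n\\&\ge\eta\|\Delta\|_n^2-\frac1\eta\|f-p_k\|_n^2-\frac{1+\eta}{1-2\eta}\cdot\frac{\sigma^2D_j}n.\end{aligned}$$
Compare the criterion at $\hat\lambda$ with its value at the ridge of effective degree $(1+\eta)k$, which is admissible for both selectors. By (10) and Lemma 4,
$$\eta\|\Delta\|_n^2+\frac{\sigma^2}n\Big\{\mathrm{pen}(\hat\lambda)-\frac{1+\eta}{1-2\eta}D_j\Big\}\le\frac1\eta\|f-p_k\|_n^2+\frac{C\psi(k)}n.$$
The right side is $O_{\mathbb P}(\psi(k)/n)$ by Markov's inequality.

If $\hat u\le k$, the expression in braces is at least $-Ck^d$. If $\hat u>k$, it is at least $c\,\psi(\hat u)$, by the choice of $\eta$. Hence $\hat u=O_{\mathbb P}(k)$ and $\|\Delta\|_n^2=O_{\mathbb P}(\psi(k)/n)$.

In particular $j\le\bar k_n$ w.h.p., so Lemma 1(c) gives the same bound for $\|\Delta\|^2$. The proof ends with $\|\hat f_{\hat\lambda}-f\|\le n^{-2}+\|\Delta\|+E_k(f)$. ∎

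The next proof exploits the ordering of the ridge smoothers, an idea from Kneip (1994).

**Proposition 2.** *Let $K$ be any kernel and $\sigma=1$. W.h.p., uniformly in $f$, the ML ridge satisfies*
$$\hat\lambda\ge\hat s_j\exp\Big\{-1-\frac{C(n\|f\|_n^2+\log^3n)}j\Big\}\qquad\text{for all }j\le n.$$

*Proof.* Use the coordinates $a_i,z_i$ of Appendix C.3, and put $w_i=\hat s_i/(\hat s_i+\hat\lambda)$. The inequality $L(\hat\lambda)\le L(\infty)$ gives
$$\Gamma(\hat\lambda)\le\sum_iw_i(a_i+z_i)^2\le9\sum_ia_i^2+\sum_i(w_i+w_i^2/8)z_i^2.$$
By Bernstein's inequality, w.h.p. $|\sum_{i\le j}(z_i^2-1)|\le C\sqrt j\log n$ for all $j\le n$. The $w_i$ are nonincreasing, so summation by parts gives
$$\sum_i(w_i+w_i^2/8)(z_i^2-1)\le C\log n\sum_i\frac{w_i}{\sqrt i}\le\frac18\sum_iw_i^2+C\log^3n.$$
Thus $\Phi:=\Gamma(\hat\lambda)-\sum_iw_i$ satisfies
$$\Phi\le9n\|f\|_n^2+\frac14\sum_iw_i^2+C\log^3n.$$
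On the other hand, $\Phi=\sum_i\{-\log(1-w_i)-w_i\}\ge\frac12\sum_iw_i^2$. Hence $\Phi\le C(n\|f\|_n^2+\log^3n)$. The summands of $\Phi$ are nonnegative, and each of the first $j$ is at least $\log(\hat s_j/\hat\lambda)-1$. ∎

*Proof of Remark 1.* The constants in Lemmas 3 and 4 are uniform over compact sets of bandwidths. The random events in Lemmas 1 and 4 and in (6) involve only polynomials and the data, so they do not depend on $\gamma$. Replacing $\sigma^2$ by a consistent estimator multiplies the penalty by $1+o_{\mathbb P}(1)$. The proofs of Proposition 1, Theorem 1(1) and Theorem 2 therefore apply unchanged. ∎

## D Transfer Learning Results

Let $\rho$ be the rate claimed in Theorem 5 for the chosen selector. Let $k_S$ and $k_T$ be the degrees of Appendix C.1 for $(n_S,m_0)$ and $(n_T,m)$. Let $k$ be the least positive integer with $\psi(k)/n_T\ge\rho$, so that $\psi(k)/n_T\asymp\rho$.

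### D.1 Proof of Upper Bound

Since $\rho$ is at least the offset term, $k\ge ck_T$ and $k^{-2m}\le C\rho$. Since $n_S\ge n_T$ and $m\ge m_0$, the degree $k$ is at most a constant times the degree of Appendix C.1 for $(n_T,m_0)$. Thus $k=o(\bar k_{n_T})$.

By Theorem 1 or Theorem 4, the event $\|\hat f_S-f_S\|^2\le C\rho$ has probability at least $1-\delta$ for a suitable $C$. Condition on a source sample in this event. The second phase is then a target-only problem with regression function $f=f_T-\hat f_S$, which is bounded in $L_2(\mu)$ and satisfies
$$E_k(f)\le E_k(f_T-f_S)+\|\hat f_S-f_S\|\le C\sqrt\rho.$$
Proposition 1 gives $\|\hat f_T-f_T\|^2=\|\hat f_\delta-f\|^2=O_{\mathbb P}(\rho)$. This proves both upper bounds.

### D.2 Proof of Lower Bound

Consider ML and fix $\delta>0$. The two applications of Proposition 1 above also provide a constant $M$ with the following property. Uniformly over $\Theta$, with probability at least $1-\delta$, the functions $\hat f_S$ and $\hat f_\delta$ lie within $n_T^{-2}$ of $\mathcal P_{Mk_S}$ and $\mathcal P_{Mk}$, respectively. Note that $n_T^{-2}=o(\sqrt\rho)$. There are two cases.

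(1) Suppose $r_{n_S}(m_0)\ge r_{n_T}(m)$. Then $\rho\asymp\psi(k_S)/n_S\le\psi(k_S)/n_T$, so $k\le Ck_S$. Hence $\hat f_T$ is within $2n_T^{-2}$ of $\mathcal P_{CMk_S}$. By Lemma 2, there is $f_S=f_T\in B^{m_0}(R)$ whose distance from this space is at least $ck_S^{-m_0}\asymp\sqrt\rho$.

(2) Suppose $r_{n_S}(m_0)<r_{n_T}(m)$. Then $k\asymp k_T$. Take $f_S=0$. Proposition 1 with degree $\ell_{n_S}$ gives
$$\|\hat f_S\|^2=O_{\mathbb P}\big(\psi(\ell_{n_S})/n_S\big)=o_{\mathbb P}(\rho).$$
Hence, on the event above, $\hat f_T$ is within $o_{\mathbb P}(\sqrt\rho)$ of $\mathcal P_{Mk}$. By Lemma 2, there is $f_T\in B^m(h)$ whose distance from this space is at least $ck_T^{-m}\asymp\sqrt\rho$.

In both cases, $\|\hat f_T-f_T\|^2\ge c\rho$ with probability at least $1-2\delta$ for large $n_T$. ∎
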